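\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fN}{\mathfrak{N}}

\begin{document}

\begin{frontmatter}
\title{\textbf{A pathwise proof of the verification theorem for trading in latent alpha models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casgrain and Jaimungal found the optimal strategy and the value function of a trader who faces linear price impact, quadratic inventory penalties, and a price whose drift and jump intensities depend on a hidden Markov chain. This paper gives a short proof of their verification theorem. We value the inventory at a weighted average of future prices. One application of the ordinary product rule then makes the realized payoff a pointwise quadratic, and one conditional expectation gives the strategy, its uniqueness, the value, and the exact loss from any other strategy. No It\^o formula, dynamic programming or backward stochastic equation is needed. We assume square-integrable drift and intensities, as they do, and that the associated Riccati equation does not explode. The latter condition is implicit in their theorem and necessary for a finite value function.
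\end{abstract}
\end{frontmatter}

\section{Introduction}

Kierkegaard remarked that life is understood backwards but has to be lived forwards. A trader is in the same position. At the close she can say what an extra share was worth at each moment of the day, but she must trade before she knows. If a hidden regime drives the price, she is unsure even of the model with which to forecast it.

\citet{CJ}, henceforth CJ, solve this problem for prices that jump and diffuse. Their main result is Theorem~5.2 of that paper, with the formulas given in its Proposition~5.1. It says that the value function is an explicit quadratic in the inventory, and that the optimal speed is that of \citet{AC} plus a weighted forecast of the drift. Their argument derives a filtering equation by a change of measure, rewrites the price in terms of innovations, solves a dynamic programming equation (DPE), and verifies the solution with It\^o's formula.

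This paper proves the theorem by differentiating a single expression along each path. The expression is the trader's wealth, with her inventory marked at a price that is known only in hindsight. That price is not adapted, but it is absolutely continuous in time, so elementary calculus applies to it. The trader's information enters afterwards, through the tower property.

Earlier treatments of trading with an observed signal include \citet{CaJ} and \citet{LN}, who use dynamic programming; and \citet{BMO}, who adapt the variational method of \citet{BSV} to semimartingale prices and positive penalties. The last of these contains the shortest previous proof we know of that yields both the strategy and the value with running and terminal penalties. It computes a G\^ateaux derivative, solves a forward-backward stochastic differential equation (FBSDE) by a matrix exponential, checks admissibility with Gronwall's lemma, and finds the value in a further step. For latent drifts, FBSDEs are used by \citet{CJmfg} and \citet{HJ}. \citet{DG} give a direct proof for full liquidation with no running penalty. They do not require a semimartingale price, and work with an auxiliary stochastic integral and the It\^o isometry.

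The ideas we combine have precedents. Turning a quadratic integrand into a square by adding an exact derivative is the method of Legendre and Jacobi \citep[Chapter~5]{GF}. Replacing the unknown future by its forecast is the certainty equivalence of \citet{Simon} and \citet{Theil}. In discrete-time control, \citet{GH}, \citet{FS} and \citet{LS} study the controller that knows all future disturbances, and the last two write the excess cost over it as a sum of squares. In execution, \citet{BB} argue path by path and arrive at similarly weighted price forecasts. Closest in spirit is \citet{Smerlak}, who solves a stationary trading problem by a causal Wiener--Hopf change of variable followed by a conditional expectation. Our variable $w$ in \eqref{eq:w} is a finite-horizon counterpart of his.

We claim no novelty for the optimal strategy. The contribution is the proof, which is simpler than the dynamic programming and variational ones in two respects: (i) it contains no stochastic integral, and the only equations it solves are scalar linear ordinary differential equations; and (ii) optimality, uniqueness and the value are all read off one identity.

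Section~\ref{sec:model} recalls the model, and Section~\ref{sec:filter} records the one property of the filter that we need. Section~\ref{sec:proj} introduces the hindsight price. Section~\ref{sec:solve} states the pathwise identity and the theorem, and then treats the link with the DPE and forced liquidation. The proof of the theorem is complete in \ref{app:proj} and \ref{app:main}; \ref{app:comp} proves the complements.

\section{The Model}\label{sec:model}

Trading takes place on $[t,T]$, where $0\le t<T<\infty$. The full filtration is $\cG$ and the trader's filtration is $\cF\subseteq\cG$. As usual, both are taken complete and right-continuous.

\subsection{Asset Midprice Dynamics}

Let $\Theta$ be a hidden Markov chain with states $\theta_1,\dots,\theta_J$. In the trader's absence the midprice follows
\begin{equation}\label{eq:F}
dF_u=A_u\,du+b\,(dN^+_u-dN^-_u)+\sigma\,dW_u,\qquad A_u=A(u,F_u,N^+_u,N^-_u;\Theta_u).
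\end{equation}
Here $\sigma\ge0$, $W$ is a $\cG$--Brownian motion, and $N^\pm$ are counting processes with $\cG$--intensities $\lambda^\pm_u=\sum_j\mathbf 1_{\{\Theta_u=\theta_j\}}\lambda^{\pm,j}_u$. The process $Y=(F,N^\pm,(\lambda^{\pm,j})_j)$ is $\cF$--adapted, and $(Y,\Theta)$ is Markov with respect to $\cG$.

Let $\PP_{t,y,j}$ be the law of the model started from $(Y_t,\Theta_t)=(y,\theta_j)$. For $\chi=(y,p)$, with $p$ a prior on the states, put $\PP_{t,\chi}=\sum_jp^j\,\PP_{t,y,j}$. We fix $\chi$, write $\PP$ and $\E$ for $\PP_{t,\chi}$ and its expectation, and make CJ's assumption
\begin{equation}\label{eq:L2}
\E\int_t^T\big(A_u^2+(\lambda^+_u)^2+(\lambda^-_u)^2\big)\,du<\infty .
\end{equation}
A counting process with integrable compensator becomes a square-integrable martingale once compensated. Hence
\begin{equation}\label{eq:dec}
F_u=F_t+\int_t^u\mu_s\,ds+M_u,\qquad \mu=A+b\,(\lambda^+-\lambda^-),
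\end{equation}
for a square-integrable $\cG$--martingale $M$, and $\E\sup_uF_u^2<\infty$ by Doob's inequality.

\subsection{Cash Process}

The trader starts with cash $X_t=x$ and inventory $Q_t=q$, and buys at rate $\nu$. Her inventory, the impacted midprice and her cash satisfy
\begin{equation}\label{eq:state}
\dot Q_u=\nu_u,\qquad S_u=F_u+\beta\,(Q_u-\fN),\qquad \dot X_u=-\nu_u\,(S_u+a\,\nu_u).
\end{equation}
The constants $a>0$ and $\beta\ge0$ measure temporary and permanent impact, and $\fN$ is the inventory she held at time $0$. We suppress the dependence of $Q,S,X$ on $\nu$.

\subsection{Objective Criterion}

Given penalties $\alpha,\phi\ge0$, the realized payoff is
\begin{equation}\label{eq:R}
R^\nu=X_T+Q_T\,(S_T-\alpha\,Q_T)-\phi\int_t^TQ_u^2\,du .
\end{equation}
The admissible set $\cA$ consists of the $\cF$--predictable processes in $L^2(du\otimes d\PP)$; we identify processes that agree almost everywhere. With $Z=(x,q,\chi)$, the performance of $\nu$ and the value function are
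\[
H^\nu(t,Z)=\E[R^\nu],\qquad H(t,Z)=\sup_{\nu\in\cA}H^\nu(t,Z).
\]

\section{Filtering}\label{sec:filter}

Let $\pi^j_u=\PP(\Theta_u=\theta_j\mid\cF_u)$ and $\chi_u=(Y_u,\pi_u)$. Suppose $\Xi$ is an integrable functional of the path of $(Y,\Theta)$ on $[u,T]$. Conditioning first on $\cG_u$, where the Markov property applies, and then on $\cF_u$ gives
\begin{equation}\label{eq:tower}
\E[\Xi\mid\cF_u]=\sum_{j}\pi^j_u\;\E_{u,Y_u,j}[\Xi]=\E_{u,\chi_u}[\Xi].
\end{equation}

This is all the filtering we need. CJ carry unnormalized weights $\Lambda$ in the state, but their formulas depend on these only through $\pi^j=\Lambda^j/\sum_i\Lambda^i$. Their Theorem~3.1, an equation for computing $\Lambda$, is a separate result that we neither use nor reprove.

\section{Hindsight Price Projection}\label{sec:proj}

Set $\gamma=\sqrt{\phi/a}$, $\kappa=\alpha-\frac12\beta$ and
\begin{equation}\label{eq:g}
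g(u)=\cosh\big(\gamma(T-u)\big)+\frac{\kappa}{a}\,\frac{\sinh\big(\gamma(T-u)\big)}{\gamma},
\end{equation}
where the last fraction means $T-u$ if $\gamma=0$. Thus $ag''=\phi g$, $g(T)=1$ and $ag'(T)=-\kappa$. Unless stated otherwise, we assume
\begin{equation}\label{eq:pos}
g(t)>0 .
\end{equation}
This is automatic when $\alpha\ge\frac12\beta$, and Section~\ref{sec:dpe} shows that nothing is lost by assuming it. The ratio $g(u)/\cosh(\gamma(T-u))$ is monotone in $u$, so \eqref{eq:pos} makes $g$ positive on all of $[t,T]$. Then $r=g'/g$ is bounded, and
\begin{equation}\label{eq:ric}
a\,r'=\phi-a\,r^2,\qquad a\,r(T)=\tfrac12\beta-\alpha .
\end{equation}

An Almgren--Chriss (AC) trader keeps her inventory proportional to $g$. Of one share held at time $u$, she sells $-g'(s)\,ds/g(u)$ at time $s$ and the remainder at $T$. At unaffected prices that share fetches the \emph{hindsight price}
\begin{equation}\label{eq:P}
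P_u=\frac{1}{g(u)}\left(g(T)\,F_T-\int_u^Tg'(s)\,F_s\,ds\right).
\end{equation}
Clearly $\E\sup_uP_u^2<\infty$. Although $F$ may jump and diffuse, $P$ is absolutely continuous, with
\begin{equation}\label{eq:Pdot}
\dot P_u=r(u)\,(F_u-P_u),\qquad P_T=F_T .
\end{equation}
The trader's forecast of $P-F$ turns out to be CJ's signal
\begin{equation}\label{eq:h1}
h_1(u,\chi)=\int_u^T\frac{g(s)}{g(u)}\;\E_{u,\chi}[\mu_s]\,ds .
\end{equation}

\begin{proposition}[Projection]\label{prop:proj}
Assume \eqref{eq:L2} and \eqref{eq:pos}. For each $u\in[t,T]$, almost surely,
\begin{equation}\label{eq:proj}
\E[P_u-F_u\mid\cF_u]=\E\left[\int_u^T\frac{g(s)}{g(u)}\,\mu_s\,ds\;\Big|\;\cF_u\right]=h_1(u,\chi_u).
\end{equation}
Moreover, there is $\eta\in\cA$ such that $\eta_u=h_1(u,\chi_u)$ almost surely for almost every $u$.
\end{proposition}
\begin{proof} See \ref{app:proj}. \end{proof}

Inside strategies and time integrals, $h_1(u,\chi_u)$ always stands for the predictable version $\eta_u$.

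\section{Solving the Trading Problem}\label{sec:solve}

\subsection{The Pathwise Identity}

We describe a strategy by its excess speed over the AC rule,
\begin{equation}\label{eq:w}
w_u=\nu_u-r(u)\,Q_u ,
\end{equation}
and we put
\begin{equation}\label{eq:h2}
h_2(u)=a\,r(u)-\tfrac12\beta .
\end{equation}

\begin{proposition}[Pathwise Identity]\label{prop:path}
Assume \eqref{eq:pos}. For every bounded measurable path $F$ and every $\nu\in L^2[t,T]$,
\begin{equation}\label{eq:path}
R^\nu=x+q\,S_t+q\,(P_t-F_t)+q^2h_2(t)+\int_t^T\big((P_u-F_u)\,w_u-a\,w_u^2\big)\,du .
\end{equation}
\end{proposition}
\begin{proof} See \ref{app:main}. \end{proof}

Each unit of excess speed therefore earns $P_u-F_u$, against a quadratic cost. The inventory no longer appears under the integral, so the trader can choose $w_u$ one instant at a time.

\subsection{The Optimal Strategy}

\begin{theorem}[Verification Theorem]\label{thm:main}
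Assume \eqref{eq:L2} and \eqref{eq:pos}. With $h_1$ and $h_2$ as in \eqref{eq:h1} and \eqref{eq:h2}, let
\begin{align*}
h_0(t,\chi)&=\frac1{4a}\,\E_{t,\chi}\int_t^Th_1(u,\chi_u)^2\,du,\\
\widehat H(t,Z)&=x+q\,\big(F_t+\beta(q-\fN)\big)+h_0(t,\chi)+q\,h_1(t,\chi)+q^2h_2(t).
\end{align*}
Then, for every $\nu\in\cA$,
\begin{equation}\label{eq:loss}
H^\nu(t,Z)=\widehat H(t,Z)-a\,\E\int_t^T\Big(\nu_u-r(u)\,Q_u-\tfrac1{2a}\,h_1(u,\chi_u)\Big)^2du .
\end{equation}
The feedback rule
\begin{equation}\label{eq:opt}
\nu^\star_u=\tfrac1{2a}\big(2h_2(u)+\beta\big)\,Q_u+\tfrac1{2a}\,h_1(u,\chi_u)
\end{equation}
defines an admissible strategy. It is the unique optimal one, and $H=H^{\nu^\star}=\widehat H$ at $(t,Z)$.
\end{theorem}
\begin{proof} See \ref{app:main}. \end{proof}

To recover CJ's expressions, let $\gamma>0$. If $\kappa\ne a\gamma$, then $g(u)$ is a constant multiple of $\zeta e^{\gamma(T-u)}-e^{-\gamma(T-u)}$ with $\zeta=(\kappa+a\gamma)/(\kappa-a\gamma)$. This is case (i) of their Proposition~5.1. If $\kappa=a\gamma$, then $g(u)=e^{\gamma(T-u)}$. This is their case (ii), which their verification theorem leaves out. By the tower property, $\mu_s$ in \eqref{eq:h1} may be replaced by the filtered drift $\widehat\mu_s=\E[\mu_s\mid\cF_s]$ that they use.\footnote{The arXiv version of CJ prints $+\frac12\beta$ in the formula for $h_2$. Its terminal condition $h_2(T)=-\alpha$ requires $-\frac12\beta$, as in \eqref{eq:h2}.}

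Identity \eqref{eq:loss} also prices learning. A trader who puts another forecast $\widetilde\eta\in\cA$ in place of $\eta$ in \eqref{eq:opt} loses exactly $\frac1{4a}\E\int_t^T(\widetilde\eta_u-\eta_u)^2du$. In particular, the AC strategy falls short of the optimum by $h_0$.

\subsection{The Dynamic Programming Equation}\label{sec:dpe}

CJ state their theorem for a solution $k=k_0(u,\chi)+q\,k_1(u,\chi)+q^2k_2(u)$ of the DPE
\begin{equation}\label{eq:dpe}
(\partial_u+\bar{\mathcal L})k-\phi q^2+q\,\widehat\mu+\tfrac1{4a}(\beta q+\partial_qk)^2=0,\qquad k|_{u=T}=-\alpha q^2,
\end{equation}
where $\bar{\mathcal L}$ is the generator of $\chi_u$. They select $k_1$ and $k_0$ by the Feynman--Kac formula. Part (i) below confirms that Theorem~\ref{thm:main} contains their statement, and part (ii) shows that \eqref{eq:pos} cannot be weakened.

\begin{proposition}\label{prop:dpe}
Assume \eqref{eq:L2}, but not \eqref{eq:pos}.
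\begin{enumerate}
\item[(i)] If \eqref{eq:dpe} has a classical solution of the above form on $[t,T]$, then \eqref{eq:pos} holds and $k_2=h_2$. If $k_1,k_0$ are given by their Feynman--Kac representations, then also $k_1=h_1$ and $k_0=h_0$.
\item[(ii)] If $g(t)<0$, then $H(t,Z)=+\infty$ for every $q$. If $g(t)=0$, then $H(t,Z)=+\infty$ for all $q$ with at most one exception.
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{app:comp}. \end{proof}

Theorem~\ref{thm:main} neither requires nor asserts that $h_0$ and $h_1$ are smooth, and under \eqref{eq:L2} alone they need not be. For instance, $A_u=\mathbf 1_{\{u<T/2\}}$ and $\lambda^+=\lambda^-$ give $h_1$ a kink at $T/2$.

\subsection{Zero Terminal Inventory}

As $\alpha\to\infty$, the function $ag/\kappa$ tends to $g_\infty(u)=\sinh(\gamma(T-u))/\gamma$. CJ pass to this limit in the feedback rule. The same pathwise identity shows that the limiting rule is optimal when liquidation is compulsory.

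\begin{proposition}\label{prop:zero}
Assume \eqref{eq:L2}. The conclusions of Theorem~\ref{thm:main} hold with $g$ replaced by $g_\infty$ throughout, and with strategies restricted to $\cA_0=\{\nu\in\cA:Q_T=0\text{ a.s.}\}$.
\end{proposition}
\begin{proof} See \ref{app:comp}. \end{proof}

\section{Conclusion}

We proved the verification theorem for the latent alpha model from a deterministic identity and a conditional expectation. The hidden chain, the jumps and the Markov property serve only to write the forecast of $P-F$ as a function of the current state. The argument does rely on the impact and penalty coefficients being deterministic. If they were random, the function $r$ computed in hindsight would depend on the future, and the excess speed $w$ would no longer be adapted. We leave open whether an equally elementary proof exists in that case.

\appendix

\section{Proof of Proposition~\ref{prop:proj}}\label{app:proj}

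Since $g(T)-\int_u^Tg'(s)\,ds=g(u)$,
\[
g(u)\,(P_u-F_u)=g(T)\,(F_T-F_u)-\int_u^Tg'(s)\,(F_s-F_u)\,ds .
\]
Condition on $\cF_u$. Because $\cF_u\subseteq\cG_u$, the increments of $M$ in \eqref{eq:dec} drop out, so $F_s-F_u$ may be replaced by $D_s=\int_u^s\mu_v\,dv$. Ordinary integration by parts gives
\[
g(T)\,D_T-\int_u^Tg'(s)\,D_s\,ds=\int_u^Tg(s)\,\mu_s\,ds .
\]
This proves the first equality in \eqref{eq:proj}. The second is \eqref{eq:tower}.

For the last claim, \eqref{eq:P} shows that
\[
g(u)\,\E[P_u\mid\cF_u]=g(t)\,\E[P_t\mid\cF_u]+\int_t^ug'(s)\,F_s\,ds ,
\]
which is a martingale plus a continuous adapted process. So $\E[P_u-F_u\mid\cF_u]$ has a c\`adl\`ag version. Let $\eta$ be its process of left limits. It is predictable, differs from that version at only countably many times on each path, and is square integrable by Jensen's inequality. \qed

\section{Proofs of Proposition~\ref{prop:path} and Theorem~\ref{thm:main}}\label{app:main}

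\begin{proof}[Proof of Proposition~\ref{prop:path}]
Consider the absolutely continuous function
\[
V_u=X_u+Q_u\,(P_u-\beta\fN)+\big(a\,r(u)+\tfrac12\beta\big)\,Q_u^2 .
\]
Its values at the endpoints are
\[
V_t=x+q\,S_t+q\,(P_t-F_t)+q^2h_2(t),\qquad V_T=X_T+Q_T\,(S_T-\alpha Q_T).
\]
By \eqref{eq:state}, \eqref{eq:ric} and \eqref{eq:Pdot}, almost everywhere,
\begin{align*}
\dot V&=-\nu\,\big(F+\beta(Q-\fN)+a\nu\big)+\nu\,(P-\beta\fN)+rQ\,(F-P)\\
&\qquad+(\phi-ar^2)\,Q^2+(2ar+\beta)\,Q\,\nu\\
&=(P-F)(\nu-rQ)-a\,(\nu-rQ)^2+\phi\,Q^2 .
\end{align*}
Integrating over $[t,T]$ gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The identity \eqref{eq:loss}.} Let $\nu\in\cA$. Then $w\in\cA$, because $r$ is bounded and $Q$ is continuous and adapted with $|Q_u|\le|q|+\int_t^T|\nu_s|\,ds$. Thus every term of \eqref{eq:path} is integrable. As $w_u$ is $\cF_u$--measurable, Fubini's theorem and Proposition~\ref{prop:proj} give
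\[
H^\nu(t,Z)=x+q\,S_t+q\,h_1(t,\chi)+q^2h_2(t)+\E\int_t^T\big(\eta_uw_u-a\,w_u^2\big)\,du .
\]
Now $\eta w-aw^2=\frac{\eta^2}{4a}-a\big(w-\frac{\eta}{2a}\big)^2$, which yields \eqref{eq:loss}.

\textbf{The square vanishes for exactly one admissible strategy.} It vanishes if and only if $\dot Q=rQ+\eta/(2a)$ almost everywhere. This is \eqref{eq:opt}, since $2h_2+\beta=2ar$. The only solution with $Q_t=q$ is
\begin{equation}\label{eq:Qstar}
Q_u=g(u)\left(\frac{q}{g(t)}+\frac1{2a}\int_t^u\frac{\eta_s}{g(s)}\,ds\right).
\end{equation}
This process is continuous and adapted. It is square integrable because $\eta\in\cA$ and both $g$ and $1/g$ are bounded. Hence $\nu^\star=rQ+\eta/(2a)$ belongs to $\cA$. By \eqref{eq:loss}, $\nu^\star$ attains $\widehat H$ and every other admissible strategy does strictly worse.
\end{proof}

\section{Proofs of the Complements}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:dpe}]
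(i) Put $\rho=(\beta+2k_2)/(2a)$. Collecting powers of $q$ in \eqref{eq:dpe} gives
\[
a\rho'=\phi-a\rho^2,\qquad(\partial_u+\bar{\mathcal L})k_1+\rho\,k_1+\widehat\mu=0,\qquad(\partial_u+\bar{\mathcal L})k_0+\tfrac1{4a}k_1^2=0,
\]
with $a\rho=-\kappa$ and $k_1=k_0=0$ at time $T$. The positive function $\exp(-\int_u^T\rho)$ then solves the same linear equation as $g$, with the same terminal data, and so equals $g$. Hence \eqref{eq:pos} holds, $\rho=r$ and $k_2=h_2$. Since $\exp(\int_u^s\rho)=g(s)/g(u)$, the Feynman--Kac representations of $k_1$ and $k_0$ are the definitions of $h_1$ and $h_0$.

(ii) As $g(t)\le0<g(T)$, there is $\tau\in[t,T)$ with $g(\tau)=0$. We have $g'(\tau)\ne0$, for otherwise $g$ would vanish identically. Integrating \eqref{eq:state} gives, for any strategy,
\[
R^\nu=x+\tfrac12\beta q^2-\beta\fN q+Q_TF_T-\int_t^T\nu_uF_u\,du-\kappa Q_T^2-\int_t^T(a\nu_u^2+\phi Q_u^2)\,du .
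\]
Take a deterministic $\nu\in\cA$, with inventory $Q$. For $c\in\mathbb R$, let $\nu^c=\nu+c\,g'\mathbf 1_{(\tau,T]}$, whose inventory is $Q+c\,g\mathbf 1_{(\tau,T]}$. Every absolutely continuous $f$ satisfies $ag'f'+\phi gf=(ag'f)'$, so
\[
\kappa f(T)+\int_\tau^T(a\,g'f'+\phi\,gf)\,du=-a\,g'(\tau)\,f(\tau).
\]
Apply this with $f=g$ to the terms of order $c^2$, and with $f=Q$ to those of order $c$. The result is
\[
H^{\nu^c}-H^\nu=c\left(\E\Big[F_T-\int_\tau^Tg'(u)F_u\,du\Big]+2a\,g'(\tau)\,Q_\tau\right).
\]
This is unbounded above in $c$, except for one value of $Q_\tau$. If $g(t)<0$, then $\tau>t$, and we can choose $\nu$ to avoid that value. If $g(t)=0$, take $\tau=t$, so that $Q_\tau=q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Write $g=g_\infty$, and let $C$ denote constants depending only on $a$, $\gamma$ and $T-t$. On $[t,T)$ we have $T-u\le g(u)\le C(T-u)$ and $|r(u)|\le C/(T-u)$. The differential equations in \eqref{eq:ric} and \eqref{eq:Pdot} still hold there. Since $g(T)=0$ and $g'<0$, the price \eqref{eq:P} is an average of $F$ with positive weights, so $|P_u|\le\sup_s|F_s|$. The proof of Proposition~\ref{prop:proj} is unchanged for $u<T$, and Doob's inequality gives $\E\sup_u\eta_u^2<\infty$.

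Let $\nu\in\cA_0$, so that $Q_u=-\int_u^T\nu_s\,ds$. Hardy's inequality,
\[
\int_t^T\Big(\frac1{T-u}\int_u^T|\nu_s|\,ds\Big)^2du\le4\int_t^T\nu_u^2\,du ,
\]
shows that $w\in\cA$. By Cauchy--Schwarz, $|r(u)|\,Q_u^2\le C\int_u^T\nu_s^2\,ds\to0$ as $u\uparrow T$, and therefore $V_u\to X_T$. Integrating $\dot V$ up to $u$ and letting $u\uparrow T$ proves \eqref{eq:path}. Then \eqref{eq:loss} follows as before.

Finally, the inventory \eqref{eq:Qstar} satisfies
\[
|Q_u|\le C\,\big(|q|+\sup_s|\eta_s|\big)\,(T-u)\Big(1+\log\frac{T-t}{T-u}\Big).
\]
Hence $Q_u\to0$ as $u\uparrow T$, and $rQ$ is square integrable. So $\nu^\star\in\cA_0$, and it is the only strategy in $\cA_0$ for which the square in \eqref{eq:loss} vanishes.
\end{proof}

\end{document}
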